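# Edit Together, Not Apart: Partial Editing, Dependent Shortcuts, and Group-wise Decision Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomizing a shortcut in the training data discourages a classifier from using it. Alavi (2026) determined the decision of population logistic regression on every shortcut-flip group when only some shortcuts are randomized. That theorem assumes that every input is edited and that the shortcuts are independent, so that the regression is well specified.

We remove these assumptions. For $k$ independent shortcuts edited jointly on a fraction $q$ of the inputs, we give a closed-form rule for every group and every core strength. It has three phases, is exact at $q=1$, and otherwise has margin error $O(\sqrt{k\log k})$, which is sharp up to the logarithm. For arbitrary training laws in which no shortcut is nearly determined by the other features, we locate the robustness threshold up to an exponentially small error, once the core log-odds exceed a multiple of $\log k$.

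For large $k$, it follows that worst-group accuracy stays monotone in coverage under joint partial editing. Joint editing is also optimal, up to an additive constant, among all policies with the same edit rate. Finally, for Ising-dependent shortcuts and every $k$, monotonicity holds for all parameters exactly when the dependency graph has maximum degree at most two.

## 1 Introduction

A classifier can reach high accuracy through *shortcuts*, cues whose link with the label does not survive deployment (Geirhos et al., 2020). One remedy is to edit the training inputs so that a suspected cue becomes uninformative. When there are several cues, suppressing one can make the errors caused by another worse. Li et al. (2023) named this the *Whac-a-Mole* effect.

Alavi (2026) analyzed the effect in a linear model with one core feature and $k$ binary shortcuts. Theorem 1(i) of that paper shows that logistic regression ignores the randomized, or *covered*, shortcuts and weights every other feature by its log-odds. Each group's margin is then a signed sum of log-odds, and extra coverage cannot lower worst-group accuracy.

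Two hypotheses carry this result. First, **every input is edited**. If originals remain in the training set, the edit indicator correlates the covered shortcuts, and the regression is in general misspecified. In Alavi's simulations with half the inputs edited, the rule fails on about 12% of group evaluations, and on 4% after a heuristic correction. Second, **the shortcuts are independent**, although cues such as a scene and the objects in it tend to occur together.

**Contributions.**

- **A decision rule under partial editing** (Theorem 1). We give a closed form for all group margins, for any core strength, covered set and false-accept rate below $1/2$. It contains Alavi's Theorem 1(i) as the case $q=1$. With a weak core, any constant edit rate reproduces full editing to leading order. With a strong core, covered shortcuts keep half of their marginal log-odds.
- **Arbitrary training laws** (Theorem 2). One convex program gives the weights and the robustness threshold under general dependence, edit policies and validator errors.
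- **Monotonicity and the best policy** (Corollary 3). For large $k$, coverage never lowers worst-group accuracy under joint editing. To leading order, joint editing leaves less than half the covered salience that independent editing leaves, and no policy does better.
- **An exact dichotomy** (Theorem 4). For dependence along paths and cycles, an exact rule holds and implies monotonicity. On every other graph, one more covered shortcut can take worst-group accuracy from $1$ to $0$.

## 2 Setup: Shortcuts, Edit Policies, and Margins

**Data.** We use the model of Alavi (2026). The label $Y\in\{\pm1\}$ is uniform, and
$$X=(aZ_cY,\;b_1Z_1Y,\dots,b_kZ_kY),\qquad a,b_j>0,\quad k\ge2 .$$
The sign vector $\bar Z=(Z_c,Z)$ is independent of $Y$. In the *base model* its entries are independent, with $\mathbb P(Z_c=1)=p$ and $\mathbb P(Z_j=1)=\rho_j$, all in $(\frac12,1)$. Let $\sigma$ be the logistic function and $\lambda=\sigma^{-1}$. Put
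$$m_j=2\rho_j-1,\qquad \lambda_j=\lambda(\rho_j),\qquad \theta_j=\lambda_j/2=\operatorname{artanh}m_j .$$

**Edit policies.** Let $K\subseteq[k]$ be the covered set and $U=[k]\setminus K$. An *edit policy* draws a set $I\subseteq K$ independently of the data, and replaces each $Z_j$, $j\in I$, by a fresh uniform sign. It has *rate* $q$ if $\mathbb P(j\in I)=q$ for all $j\in K$. Under *joint editing*, an input is edited with probability $q$, and then $I=K$. Otherwise $I=\emptyset$. Under *independent editing*, the events $\{j\in I\}$ are independent.

**Validators.** Under joint editing we also allow false accepts. The core of an edited input is flipped, independently, with probability $\delta\in[0,\frac12)$, so it agrees with the label with probability $p_\delta=p-\delta(2p-1)$. For any training law we write $\tilde p=\mathbb P(Z_c=1)$ and $\lambda_c=\lambda(\tilde p)$. Under joint editing $\tilde p=(1-q)p+qp_\delta$, and the share of unedited inputs among those with a wrong core is
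$$\bar r=\frac{(1-q)(1-p)}{1-\tilde p}\le 1-q .$$

**Margins and flip groups.** Rescale a linear predictor $w$ as $u_c=aw_c$ and $u_j=b_jw_j$. Its margin is $T=Yw^\top X=u_cZ_c+u\cdot Z$. From now on $\bar u=(u_c,u)$ minimizes the training risk $L=\mathbb E\,\ell(T)$, where $\ell(t)=\log(1+e^{-t})$. All our training laws have full support, so the minimizer exists and is unique.

For $F\subseteq[k]$, let $z^F$ equal $-1$ on $F$ and $+1$ elsewhere. The *flip group* $G_F$ has sign vector $(1,z^F)$. It is classified correctly iff
$$\widehat M(F)=u_c+u\cdot z^F>0 .$$
The worst margin is $W=u_c-\|u\|_1$, and we call the fit *robust* if $W>0$. Worst-group accuracy (WGA) is $1$ for a robust fit and $0$ otherwise.

**Constants.** Fix $\varepsilon\in(0,\frac14]$. In the base model we assume $\rho_j\in[\frac12+\varepsilon,1-\varepsilon]$. A general law of $\bar Z$ is *$\varepsilon$-noisy* if each shortcut, given all the other signs, takes both values with probability at least $\varepsilon$. The positive constants $c,C,k_0$, and those hidden in $O(\cdot)$, depend only on $\varepsilon$. The values of $c$ and $C$ may change between occurrences.

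## 3 Theory

All results concern the population logistic fit. Proofs are in Appendix A.

### 3.1 Partial editing and its three phases

Define
$$H(r)=\sum_{j\in U}m_j\lambda_j+\sum_{j\in K}\Big[\rho_j\log(1+rm_j)+(1-\rho_j)\log(1-rm_j)\Big].$$
This function is non-decreasing on $[0,1]$. Let $r^\star$ be the largest $r\in[0,\bar r]$ with $H(r)\le\lambda_c$, and let $r^\star=0$ if there is none.

**Theorem 1 (Group-wise decision rule under partial editing).** *Consider the base model under joint editing at rate $q\in[\varepsilon,1]$, with any $p$, $\delta$ and $K$. Set*
$$M(F)=\lambda_c+\sum_{j\in U}\lambda_jz^F_j-\sum_{j\in K}\log\big(1-r^\star m_jz^F_j\big).\tag{1}$$

*(i) There is a scale $\kappa\in(0,2]$, equal to $1$ when $q=1$, such that*
$$\max_F\big|\kappa\widehat M(F)-M(F)\big|\le\Delta:=C\min\big\{\sqrt{k\log k},\,(1-q)k^3\big\}.$$
*Thus $G_F$ is classified correctly if $M(F)>\Delta$, and incorrectly if $M(F)\le-\Delta$.*

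*(ii) For all large $k$ there is an instance with $q=\frac12$ and $\rho_j\equiv\frac34$ in which this maximum is at least $c\sqrt k$ for every $\kappa>0$.*

At $q=1$ we have $r^\star=0$ and $\Delta=0$. This recovers Alavi's logistic rule, including its extension to false accepts. For $q<1$, the error should be compared with the sums in (1), which can be of order $k$.

Under the weights behind (1), an unedited input with a wrong core has mean margin $H(r^\star)-\lambda_c$. The fit uses the covered shortcuts just enough to rescue such inputs, up to the cap $\bar r$. Within the error $\Delta$, this gives three phases.

- *Weak core*, $\lambda_c\le H(0)$. The uncovered shortcuts already rescue these inputs. Then $r^\star=0$, and the covered shortcuts drop out at every edit rate.
- *Intermediate core*, $H(0)<\lambda_c<H(\bar r)$. Here $H(r^\star)=\lambda_c$. A more reliable core makes the covered weights *larger*. For $\delta=0$, they do not depend on $q$ within this phase.
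- *Strong core*, $\lambda_c\ge H(\bar r)$. Then $r^\star=\bar r$. For $\delta=0$, covered shortcut $j$ has weight $\operatorname{artanh}((1-q)m_j)$.

Alavi's heuristic correction replaces $\rho_j$ by the marginal agreement rate $(1-q)\rho_j+q/2$. This assigns the weight $2\operatorname{artanh}((1-q)m_j)$, at least twice the value in any of the three phases.

### 3.2 Arbitrary training laws and the robustness threshold

Near and above the robustness threshold, we can be much more precise and assume much less. Take any training law of $\bar Z$, and write $\mathbb E_\pm$ for expectation given $Z_c=\pm1$. Define
$$\Lambda(v)=\log\mathbb E_+e^{-v\cdot Z},\qquad s=\operatorname*{arg\,min}_{v\in\mathbb R^k}\big\{\Lambda(v)-v\cdot\mathbb E_-Z\big\},\tag{2}$$
$$s_c=\lambda_c+\Lambda(s),\qquad R=\|s\|_1-\Lambda(s).$$
Full support makes the objective strictly convex and coercive. We call $R$ the *residual salience*. It depends only on the two conditional laws of $Z$. In the fully edited base model, $s=(\lambda_U,0_K)$, $\Lambda(s)=0$ and $R=\sum_{j\in U}\lambda_j$.

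**Theorem 2 (Rule for arbitrary laws).** *Let the training law be $\varepsilon$-noisy, with $\lambda_c\ge C\log k$. If $W\ge0$ or $\lambda_c\ge R$, then*
$$\max_F\big|\widehat M(F)-(s_c+s\cdot z^F)\big|\le e^{-c\lambda_c}.$$
*In particular, the fit is robust if $\lambda_c>R+e^{-c\lambda_c}$, and is not robust if $\lambda_c<R-e^{-c\lambda_c}$.*

The theorem covers dependent shortcuts, edits that change one shortcut at a time, and false accepts that depend on the input. Program (2) is the exponential tilt that Owen (2007) obtained for infinitely imbalanced logistic regression, with core errors playing the rare class. That limit corresponds to $\lambda_c\to\infty$ with the other parameters fixed, where robustness is automatic. Theorem 2 shows that the tilt stays accurate down to the threshold $\lambda_c=R$, uniformly in the dimension.

**Corollary 3 (Thresholds and monotone coverage).** *Consider the base model with $\delta=0$ and a policy of rate $q\in[\varepsilon,1-\varepsilon]$. Put $\mu_j=(1-q)m_j$ and let $k\ge k_0$.*

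*(a) For every $p$, the fit is robust if $\lambda(p)>R+e^{-ck}$, and is not robust if $\lambda(p)<R-e^{-ck}$. Every such policy has*
$$R\ge R_{\min}:=\sum_{j\in U}\lambda_j+\sum_{j\in K}\log(1+\mu_j).$$

*(b) Joint and independent editing have*
$$R_{\rm joint}=R_{\min}+\log\frac1q+O(e^{-c|K|}),\qquad R_{\rm ind}=R_{\min}+\sum_{j\in K}\log\frac1{1-\mu_j}.$$

*(c) Under joint editing, covering one more shortcut $j$ lowers $R$ by at least $2qm_j$. For every $p$, WGA is non-decreasing in $K$.*

Since $-\log(1-\mu)>\log(1+\mu)$, independent editing more than doubles the leading contribution of the covered shortcuts, although it randomizes each of them equally often. Part (c) extends Alavi's monotonicity conclusion to the misspecified setting, with no error term.

As an illustration, take Alavi's simulation with $\lambda(p)\approx2.94$, $(\lambda_j)=(2.5,1.5,1,0.6,0.4)$ and $q=\frac12$. Covering the top two shortcuts gives $R\approx3.34$, and covering the top three gives $R\approx2.63$. This agrees with the reported outcome that three suffice and two do not. The heuristic correction gives $3.03$ for three and so predicts failure. Our constants do not certify this instance, which has $k=5$.

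### 3.3 Dependent shortcuts and the limit of monotonicity

Now edit every input, keep the core independent, and let the shortcuts before editing follow an Ising law on a graph $\mathcal G$:
$$\mathbb P(Z=z)\propto\exp\Big(\tfrac12\sum_js_jz_j+\sum_{\{i,j\}\in\mathcal G}J_{ij}z_iz_j\Big).\tag{3}$$
The saliences $s_j$ and couplings $J_{ij}$ are arbitrary real numbers.

Suppose $j$ has at most two neighbours $i,l$, and omit the terms of any missing neighbour. There is a unique expansion
$$\log\cosh\big(\tfrac12s_j+J_{ij}z_i+J_{jl}z_l\big)=\text{const}+\tfrac12(d_iz_i+d_lz_l)+J'z_iz_l .\tag{4}$$
To *eliminate* $j$ is to delete it and add $d_i,d_l,J'$ to $s_i,s_l,J_{il}$, creating the edge $\{i,l\}$ if necessary.

**Theorem 4 (Degree-two dichotomy).**

*(i) Let $\mathcal G$ have maximum degree at most two. Then $u_c=\lambda_c$, $u_K=0$, and $u_U$ is exactly the vector of saliences left after eliminating the members of $K$ one at a time. Covering a further shortcut $j$ raises $W$ by at least*
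$$|s_j|-2\operatorname{artanh}\Big(\tanh\tfrac{|s_j|}2\,\tanh\big(|J_{ij}|+|J_{jl}|\big)\Big)\ \ge0,$$
*evaluated at the current parameters. Hence WGA is non-decreasing in $K$.*

*(ii) Let $\mathcal G$ have a vertex of degree at least three. Then there are a core accuracy $p$, a law (3) with non-negative parameters, a set $K$ and a shortcut $j$, such that WGA is $1$ under $K$ and $0$ under $K\cup\{j\}$.*

With independent shortcuts and full editing, covering one leaves the other logistic weights unchanged. In (i), the neighbours inherit part of its salience, so reliance on them can actually grow. Two neighbours never inherit more than was removed, but three can.

## 4 Related Work

**Multiple shortcuts and coverage.** The closest work is Alavi (2026), from which we take the model, the flip groups and the monotonicity question. Li et al. (2023) observed interactions between shortcuts empirically. Khani and Liang (2021) proved that dropping a spurious feature can harm overparameterized linear regression.

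**Incomplete augmentation.** Joshi and He (2022) study counterfactual augmentation in a Gaussian least-squares model. Alavi (2027) computes the effect of unedited rows on a least-squares head with one core and one spurious feature. H. Li (2026) treats ridge-logistic regression with one shortcut over a mixture of training families. We are not aware of an earlier group-wise rule for misspecified logistic regression with many shortcuts.

**Imbalance and exponential tilting.** The limit behind (2) is due to Owen (2007), and Glasserman and Li (2021) extend it to other losses. Both work in fixed dimension.

**Proof techniques.** Lemma 7 is a coarse, uniform relative of the estimate of Bahadur and Ranga Rao (1960). Comparing a reweighted law with a tilt through relative entropy follows Csiszár (1984). Local Hessian comparisons for the logistic loss appear in Bach (2010). The elimination step (4) is the classical Ising decimation transformation (Fisher, 1959).

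## 5 Discussion

An additive rule survives partial editing, but its weights depend on the core and on how the edits are grouped. In this model, it pays to apply the available edits to the same inputs. Dependence can overturn even the monotonicity of WGA.

The results have limits. For a fixed $q<1$, Theorem 1 is informative only when $k$ is large, and we have not optimized its constants. We do not know whether the WGA claim of Corollary 3(c) holds for $k<k_0$. We do not extend the max-margin half of Alavi's theorem, which partial editing does not affect.

**AI use statement.** An AI system wrote this paper. No experiments were run.

## A Proofs

Scalar functions act on vectors entrywise. Let $\nu_\pm$ be the law of $Z$ given $Z_c=\pm1$, reweighted by $\sigma(-T)$ and normalized. Since $\nabla L=-\mathbb E[\sigma(-T)\bar Z]$, the minimizer satisfies
$$\tilde p\,\mathbb E_+\sigma(-T)=(1-\tilde p)\,\mathbb E_-\sigma(-T),\qquad \mathbb E_{\nu_+}Z+\mathbb E_{\nu_-}Z=0 .\tag{5}$$
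We also use $\max_F|d_c+d\cdot z^F|=|d_c|+\|d\|_1$, which turns margin errors into $\ell_1$ errors of the weights.

### A.1 Three lemmas

**Lemma 5.** *(a) Suppose a full-support law satisfies $P(\bar z)=e^{\bar v\cdot\bar z}P(-\bar z)$ for all $\bar z$. Then $\bar v$ minimizes its logistic risk, and $\mathbb E\,\ell''(\bar v\cdot\bar Z)=\frac12\mathbb E\,\sigma(-\bar v\cdot\bar Z)$.*

*(b) In the base model, $u\ge0$ and $u_c>0$ under any edit policy, and also under joint editing with false accepts.*

*Proof.* (a) With $t=\bar v\cdot\bar z$, the points $\bar z$ and $-\bar z$ have masses proportional to $\sigma(t)$ and $\sigma(-t)$. Their contributions to the gradient cancel. Summing over the same pair and using $\ell''(t)=\sigma(t)\sigma(-t)$ gives the identity.

(b) Given the policy's draw, the signs are independent with non-negative means. As $\ell$ is decreasing, changing the sign of a negative weight does not increase the risk. Uniqueness therefore excludes negative weights. The conditional mean of $Z_c$ is positive, so $\partial L/\partial u_c<0$ at $u_c=0$. ∎

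**Lemma 6 (Stability).** *Let $Q$ be a $\gamma$-noisy law of $\bar Z$, possibly with $Z_c$ constant. Let $\Phi$ be convex and twice continuously differentiable. Suppose $\|\nabla\Phi(\bar v)\|_\infty\le\eta$ and*
$$\bar h^\top\nabla^2\Phi(\bar v+\bar d)\,\bar h\ge\gamma\,\mathbb E_Q(\bar h\cdot\bar Z)^2\quad\text{for all }\bar h\text{ and all }\|\bar d\|_1\le1 .$$
*There is $C_\gamma$ such that, if $C_\gamma k^2\eta\le1$, every minimizer of $\Phi$ lies within $\ell_1$ distance $C_\gamma k^2\eta$ of $\bar v$.*

*Proof.* Put $N^2=\mathbb E_Q(\bar h\cdot\bar Z)^2$. Conditioning on all signs except $Z_j$ gives $N^2\ge4\gamma(1-\gamma)h_j^2$. Also $|h_c|\le N+\|h\|_1$. Hence $\|\bar h\|_1$ is at most a constant times $kN$. By Taylor's theorem,
$$\Phi(\bar v+\bar d)-\Phi(\bar v)\ge-\eta\|\bar d\|_1+c_\gamma\|\bar d\|_1^2/k^2\qquad(\|\bar d\|_1\le1).$$
Take $C_\gamma=2/c_\gamma$. The difference is positive for $k^2\eta/c_\gamma<\|\bar d\|_1\le1$, and by convexity it stays positive farther out. ∎

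**Lemma 7 (The Chernoff bound loses a polynomial factor).** *Let $Z_1,\dots,Z_k$ be independent signs with means $\tanh\vartheta_j$, where $|\vartheta_j|\le C_0$. Let $S=x+u\cdot Z$, for any $x\in\mathbb R$ and $u\ge0$. If $\tau$ minimizes $f(t)=\log\mathbb Ee^{-tS}$ over $[0,1]$, then*
$$k^{-C}e^{f(\tau)}\le\mathbb E\,\sigma(-S)\le e^{f(\tau)},$$
*where $C$ depends only on $C_0$.*

*Proof.* The upper bound follows from $\sigma(-S)\le e^{-\tau S}$. Let $Q$ be the product law with means $\tanh(\vartheta-\tau u)$. Then
$$\mathbb E\,\sigma(-S)=e^{f(\tau)}\,\mathbb E_Q\big[e^{\tau S}\sigma(-S)\big],\qquad f'(\tau)=-\mathbb E_QS .$$
We claim that the event
$$S\le\mathbb E_QS,\qquad \tau(S-\mathbb E_QS)\ge-C\log k\tag{6}$$
has $Q$-probability at least $k^{-C}$. This suffices, because $e^{\tau S}\sigma(-S)\ge k^{-C}$ on (6):

- If $\tau=0$, then $S\le\mathbb E_QS\le0$.
- If $0<\tau<1$, then $\mathbb E_QS=0$, so $S\le0$ and $\tau S\ge-C\log k$.
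- If $\tau=1$, then $\mathbb E_QS\ge0$, so $S\ge-C\log k$, and $e^S\sigma(-S)=\sigma(S)$.

Call $j$ *heavy* if $\tau u_j>C_0+\log k$. For such $j$, $Q(Z_j=1)\le e^{2C_0-2\tau u_j}\le k^{-2}$. So all heavy signs equal $-1$ with probability at least $\frac12$. On that event they contribute $-\sum_{\rm heavy}2\tau u_j\,Q(Z_j=1)\in[-2e^{C_0},0]$ to $\tau(S-\mathbb E_QS)$.

Let $V=\sum u_j(Z_j-\mathbb E_QZ_j)$, summed over the other indices. If $V\equiv0$, the claim follows. Otherwise, each of these signs takes both values with probability at least $\beta=ck^{-2}$, so $\mathbb E_QV^4\le(4/\beta)(\mathbb E_QV^2)^2$. Hölder's inequality gives $(\mathbb E_Q|V|)^2\ge(\beta/4)\mathbb E_QV^2$. Since $V$ is centred, Cauchy–Schwarz then shows that $Q(V>0)$ and $Q(V<0)$ are both at least $\beta/16$.

Draw two independent sign vectors from $Q$, and turn the first into the second one coordinate at a time. Every intermediate vector has law $Q$. With probability at least $(\beta/16)^2$, $V$ starts negative and ends positive. One step changes $\tau V$ by at most $2(C_0+\log k)$. A union bound over the $k$ steps therefore gives
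$$Q\big(V\le0,\ \tau V\ge-2(C_0+\log k)\big)\ge(\beta/16)^2/k .$$
This event is independent of the heavy signs, which proves the claim. ∎

### A.2 Proof of Theorem 1

Put $D=\sqrt{k\log k}\ge\max\{1,\log k\}$, and write $x\approx x'$ if $\|x-x'\|_1=O(D)$. For $r\in[0,1]$ define
$$s_U(r)=\lambda_U,\qquad s_K(r)=\operatorname{artanh}(rm_K),\qquad s_c(r)=\lambda_c+\sum_{j\in K}\log\cosh s_j(r).$$
Direct computation gives
$$M(F)=s_c(r^\star)+s(r^\star)\cdot z^F,\qquad H(r)-\lambda_c=s(r)\cdot m-s_c(r).\tag{7}$$

Let $e=1$ mark edited inputs and $e=0$ the others, and let $y=\pm$ denote the value of $Z_c$. Given $(y,e)$, the vector $Z$ has the product law $P_e$ with means $\tanh\theta^e$, where $\theta^0=\theta$ and $\theta^1=(\theta_U,0_K)$. The probabilities $q_y=\mathbb P(e=1\mid Z_c=y)$ satisfy $q_+\ge q/2$ and $q_-=1-\bar r\ge q$. Set
$$T_y=yu_c+u\cdot Z,\qquad g_{y,e}=\mathbb E_{P_e}\sigma(-T_y),\qquad g_y=q_yg_{y,1}+(1-q_y)g_{y,0}.$$
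Let $\nu_{y,e}$ be the law proportional to $P_e\,\sigma(-T_y)$. Then
$$\nu_y=(1-r_y)\nu_{y,1}+r_y\nu_{y,0},\qquad r_y=(1-q_y)g_{y,0}/g_y .$$
Since $u\ge0$, we have $g_{y,0}\le g_{y,1}$. Hence $r_-\le\bar r$ and $\frac\varepsilon2g_{y,1}\le g_y\le g_{y,1}$.

Let $\tau_y$ minimize $f_y(t)=\log\mathbb E_{P_1}e^{-tT_y}$ over $[0,1]$. By Lemma 5(b), $f_+'(0)<0$, and $f_-(t)-f_+(t)=2tu_c$ is strictly increasing. Therefore $\tau_+>0$ and $\tau_-\le\tau_+$. In Steps 1–4 we take $\kappa=\tau_++\tau_-\in(0,2]$.

**Step 1: the reweighted laws are close to product laws.** Let $Q_{y,e}$ be the product law with means $\tanh(\theta^e-\tau_yu)$. As $\sigma(-T_y)\le e^{-\tau_yT_y}$, the density of $\nu_{y,e}$ with respect to $Q_{y,e}$ is at most
$$A_{y,e}=\mathbb E_{P_e}e^{-\tau_yT_y}/g_{y,e}\ \ge1 .$$
Because $Q_{y,e}$ is a product, the relative entropies of the $k$ marginals sum to at most $\mathrm{KL}(\nu_{y,e}\|Q_{y,e})\le\log A_{y,e}$. Pinsker's inequality and Cauchy–Schwarz give
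$$\mathbb E_{\nu_{y,e}}Z\approx\tanh(\theta^e-\tau_yu)\qquad\text{whenever }A_{y,e}\le k^C.\tag{8}$$
Lemma 7 gives $A_{y,1}\le k^C$. For $e=0$,
$$A_{y,0}=A_{y,1}\,\frac{g_{y,1}}{g_{y,0}}\prod_{j\in K}\big(1-m_j\tanh(\tau_yu_j)\big),\qquad \frac{g_{y,1}}{g_{y,0}}\le\frac2{\varepsilon r_y}.$$
Using $A_{y,0}\ge1$ and $m_j\ge2\varepsilon$, we obtain
$$r_y\ge1/k\quad\Longrightarrow\quad A_{y,0}\le k^C\ \text{ and }\ \sum_{j\in K}\tanh(\tau_yu_j)\le C\log k.\tag{9}$$

**Step 2: large weights contribute little.** The factor $\sigma(-T_y)$ is non-increasing in $Z_j$, so $\mathbb E_{\nu_y}Z_j\le m_j$ for both $y$. By (5), both means are then at least $-m_j$, so $\nu_y(Z_j=1)\ge\varepsilon$.

Monotonicity also gives $\mathbb E_{P_0}[\sigma(-T_y)\mid Z_j=1]\le\mathbb E_{P_1}[\sigma(-T_y)\mid Z_j=1]$. Since $q_yP_1(Z_j=1)\ge\varepsilon/4$, the unedited part of $\nu_y(Z_j=1)$ is at most $4/\varepsilon$ times the edited part. Thus $\nu_{y,1}(Z_j=1)\ge c$.

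On the other hand, $Q_{y,1}(Z_j=1)\le e^{2\theta_j-2\tau_yu_j}$. When $\tau_yu_j\ge\theta_j$, the $j$-th marginal relative entropy is therefore at least $2c(\tau_yu_j-\theta_j)-\log2$. These entropies are non-negative and sum to at most $C\log k$. So, for a constant $B$,
$$\sum_j(\tau_yu_j-B)_+\le C\log k.\tag{10}$$

Clipping to $[-B',B']$ shows that for all real $x,x'$,
$$|x-x'|\le\cosh^2(B')\,|\tanh x-\tanh x'|+(|x|-B')_++(|x'|-B')_+ .$$
Together with (10), this lets us remove $\tanh$ from both sides of the approximate equations below. Applied to (9), it also gives
$$r_y\ge1/k\quad\Longrightarrow\quad\tau_y\|u_K\|_1\le C\log k.\tag{11}$$

**Step 3: solving for the weights.** For both values of $y$,
$$\mathbb E_{\nu_y}Z_U\approx\tanh(\theta_U-\tau_yu_U),\qquad \mathbb E_{\nu_y}Z_K\approx r_ym_K-\tanh(\tau_yu_K).$$
Indeed, if $r_y<1/k$, all terms carrying the factor $r_y$ have $\ell_1$ norm $O(1)$, and (8) with $e=1$ suffices. Otherwise, use (8) for both values of $e$, together with (11).

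Substitute these into (5). On $U$ we get $\tanh(\theta_U-\tau_+u_U)\approx\tanh(\tau_-u_U-\theta_U)$, and hence $\kappa u_U\approx\lambda_U$. On $K$ we get
$$\tanh(\tau_+u_K)+\tanh(\tau_-u_K)\approx(r_++r_-)m_K,\tag{12}$$
in which every term is non-negative. We check that $\tau_-u_K\approx0$ and $r_+m_K\approx0$.

- If $r_+\ge1/k$, then (11) and $\tau_-\le\tau_+$ give $\tau_\pm u_K\approx0$. Now (12) gives $r_+m_K\approx0$.
- If $r_+<1/k\le r_-$, the first claim follows from (11) and the second is immediate.
- If $r_+,r_-<1/k$, the right side of (12) has norm $O(1)$, so $\tanh(\tau_-u_K)\approx0$.

Thus $\tanh(\tau_+u_K)\approx r_-m_K$, and $\kappa u_K\approx\tau_+u_K\approx s_K(r_-)$.

For the core, (5) and Lemma 7 give $\lambda_c=\log(g_-/g_+)=f_-(\tau_-)-f_+(\tau_+)+O(\log k)$. Written out, this is
$$\lambda_c=\kappa u_c+\sum_j\Big[\log\cosh(\theta^1_j-\tau_-u_j)-\log\cosh(\theta^1_j-\tau_+u_j)\Big]+O(\log k).$$
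The function $\log\cosh$ is even and $1$-Lipschitz. The terms in $U$ therefore total at most $\|\lambda_U-\kappa u_U\|_1=O(D)$ in absolute value. The terms in $K$ total $-\sum_{j\in K}\log\cosh s_j(r_-)+O(D)$. Writing $r=r_-$, we have proved
$$\kappa\bar u\approx\big(s_c(r),s(r)\big).\tag{13}$$

**Step 4: identifying $r$.** We prove two implications, with suitably large constants $C_1$ and $C_2$.

*(a) If $r|K|\ge C_1D$, then $H(r)\le\lambda_c+CD$.*

Here $r\ge1/k$, and (13) gives $\kappa\|u_K\|_1\ge\varepsilon C_1D$. By (11),
$$\frac{\tau_-}\kappa\le\frac{C\log k}{\varepsilon C_1D}.$$
For large $C_1$ this forces $\tau_-\le\frac12$. Since $\kappa\|u\|_1=O(k)$ by (13), it also gives $\tau_-\|u\|_1=O(k\log k/D)=O(D)$. So (8) and (9) yield $\mathbb E_{\nu_{-,0}}Z\approx m$.

Next, $\sigma(-t)\le e^{-t}$ implies $\mathbb E_{\nu_{-,0}}e^{(1-\tau_-)T_-}\le A_{-,0}\le k^C$. By Jensen's inequality, $\mathbb E_{\nu_{-,0}}T_-\le C\log k$. By (13), $\kappa T_-=s(r)\cdot Z-s_c(r)+O(D)$ pointwise, and the entries of $s(r)$ are bounded. Taking expectations and using (7) proves (a).

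*(b) If $H(r)\le\lambda_c-C_2D$, then $r\ge\bar r-2/k$.*

By Hoeffding's inequality, $s(r)\cdot(Z-m)\le CD$ with $P_0$-probability at least $1-1/k$. For large $C_2$, (7) and (13) give $\kappa T_-\le-2D$ on this event, and so $T_-\le-\log k$. Hence $g_{-,0}\ge1-2/k$. Since $r=\bar r\,g_{-,0}/g_-$ and $g_-\le1$, (b) follows.

On $[0,\bar r]\subseteq[0,1-\varepsilon]$ we have
$$H'(t)=\sum_{j\in K}\frac{(1-t)m_j^2}{1-t^2m_j^2}\ge4\varepsilon^3|K| .$$
Suppose $r>r^\star$. Then $r^\star<\bar r$, so $H(r^\star)\ge\lambda_c$. By (a), either $r|K|<C_1D$ or $H(r)-H(r^\star)\le CD$.

Suppose instead $r<r^\star$. Then $r^\star>0$, so $H(r^\star)\le\lambda_c$. By (b), either $H(r^\star)-H(r)<C_2D$ or $r^\star-r\le2/k$.

In every case $|K|\,|r-r^\star|=O(D)$. The map $t\mapsto(s_c(t),s(t))$ is $O(|K|)$-Lipschitz into $\ell_1$, so (13) holds with $r^\star$ in place of $r$. This proves the bound $C\sqrt{k\log k}$.

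**Step 5: rates near one.** Let $\bar P_1$ and $\bar P_0$ be the laws of $\bar Z$ on edited and unedited inputs. Put
$$\bar v=(\lambda(p_\delta),\lambda_U,0_K),\qquad S=\bar v\cdot\bar Z,\qquad g=\mathbb E_{\bar P_1}\sigma(-S),\qquad\Phi=L/g .$$
By Lemma 5(a), edited inputs contribute nothing to $\nabla\Phi(\bar v)$. Also $\mathbb E_{\bar P_0}\sigma(-S)\le g$, because $S$ ignores $K$ and $p\ge p_\delta>\frac12$. Thus $\|\nabla\Phi(\bar v)\|_\infty\le1-q$.

Let $Q\propto\bar P_1\,\ell''(S)$. Since $\log\ell''$ is $1$-Lipschitz, $Q$ is $c$-noisy. For the same reason, and by Lemma 5(a), the Hessian form of $\Phi$ is at least $\frac q6\,\mathbb E_Q(\bar h\cdot\bar Z)^2$ on the unit $\ell_1$ ball around $\bar v$. If $(1-q)k^2\le c$, Lemma 6 gives $\|\bar u-\bar v\|_1\le C(1-q)k^2$.

Moreover $r^\star\le1-q$, $\tilde p/p_\delta\in[1,1+2(1-q)]$ and $(1-\tilde p)/(1-p_\delta)\in[q,1]$. So $\bar v$ is within $C(1-q)k$ of $(s_c(r^\star),s(r^\star))$. This proves (i) with $\kappa=1$ when $(1-q)k^2\le c$. Otherwise $(1-q)k^3\ge cD$, and Step 4 already proves (i).

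**Step 6: sharpness.** Take $K=[k]$, $\rho_j\equiv\frac34$, $q=\frac12$, $\delta=0$ and $\lambda(p)=H(\frac14)$. Then $r^\star=\frac14$, and Step 4 gives $r_-\to\frac14$ as $k\to\infty$.

Suppose that along a subsequence some $\kappa'>0$ achieves error $o(\sqrt k)$. Both $\kappa\|u\|_1$ and $\kappa'\|u\|_1$ equal $\|s(r^\star)\|_1+o(k)$, and $\|s(r^\star)\|_1$ has order $k$. Hence $\kappa'\le3$ eventually. By (7),
$$\kappa'T_-=s(r^\star)\cdot(Z-m)+o(\sqrt k)$$
uniformly in $Z$. Under $P_0$, the central limit theorem gives $g_{-,0}\to\frac12$. Under $P_1$, the law of large numbers gives $g_{-,1}\to1$. So $r_-=g_{-,0}/(g_{-,0}+g_{-,1})\to\frac13$, a contradiction. ∎

### A.3 Proof of Theorem 2

For $\bar v\in\mathbb R^{1+k}$ write $S=\bar v\cdot\bar Z$, and consider the two convex functions
$$\Phi(\bar v)=e^{\lambda_c}\,\mathbb E_+\ell(S)+\mathbb E_-\ell(S),\qquad \Phi_0(\bar v)=e^{\lambda_c}\,\mathbb E_+e^{-S}-\mathbb E_-S .$$
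The first is $L/(1-\tilde p)$, so its minimizer is $\bar u$. Minimizing the second over $v_c$ gives $v_c=\lambda_c+\Lambda(v)$ and leaves the objective of (2) plus a constant. So its minimizer is $\bar s=(s_c,s)$.

Since $s_c-\|s\|_1=\lambda_c-R$, the hypothesis says that at least one of these two minimizers satisfies $v_c\ge\|v\|_1$. Let $\bar v$ be such a minimizer. Then $S\ge0$ when $Z_c=1$, and $S\le0$ when $Z_c=-1$. Consequently
$$\sigma(-S)\in[\tfrac12e^{-S},e^{-S}]\ \text{ if }Z_c=1,\qquad\sigma(-S)\in[\tfrac12,1]\ \text{ if }Z_c=-1.\tag{14}$$
Let $Q$ be the training law given $Z_c=1$, tilted by $e^{-v\cdot Z}$.

**Step 1: a priori bounds.** Put $B=\lambda(1-\varepsilon)+\log2$, and first suppose $\bar v=\bar u$. By (14), the log-odds of $Z_j=1$ given the other signs lie within $B$ of $-2v_j$ under $\nu_+$, and within $B$ of $0$ under $\nu_-$. The marginal log-odds obey the same bounds. By (5) the two marginal log-odds sum to zero, so $|v_j|\le B$. If $\bar v=\bar s$, the same argument applies to the stationarity condition $\mathbb E_QZ+\mathbb E_-Z=0$. In both cases $\|v\|_\infty\le B$, and so $Q$ is $c$-noisy.

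Under a $c$-noisy law, conditioning on one coordinate after another gives
$$\mathbb E\,e^{-v_c\pm v\cdot Z}\le e^{-(v_c-\|v\|_1)}\prod_j\Big(1-c\big(1-e^{-2|v_j|}\big)\Big)\le e^{-c'v_c},\tag{15}$$
where the last step uses $|v_j|\le B$.

Let $A=e^{\lambda_c}\mathbb E_+e^{-S}$. If $\bar v=\bar s$, then $A=1$. If $\bar v=\bar u$, then $A\in[\frac12,2]$ by (5) and (14). Since $S\le2v_c$, and by (15), we have $e^{\lambda_c-2v_c}\le A\le e^{\lambda_c-c'v_c}$. Therefore
$$c'v_c-\log2\le\lambda_c\le2v_c+\log2 .\tag{16}$$
This step has not used $\lambda_c\ge C\log k$.

**Step 2: the gradients nearly agree.** We have $e^{-S}-\sigma(-S)=e^{-S}\sigma(-S)$ and $1-\sigma(-S)=\sigma(S)$. With (15) and (16), these give
$$\|\nabla\Phi(\bar v)-\nabla\Phi_0(\bar v)\|_\infty\le A\,\mathbb E_Qe^{-S}+\mathbb E_-e^{S}\le3e^{-c'v_c}\le Ce^{-c\lambda_c}.$$
One of the two gradients vanishes, so the other has at most this norm.

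**Step 3: curvature.** Let $\|\bar d\|_1\le1$ and $S'=(\bar v+\bar d)\cdot\bar Z$. When $Z_c=1$ we have $-1\le S'\le S+1$, and so
$$e^{-S'}\ge\ell''(S')=e^{-S'}\sigma(S')^2\ge ce^{-S}.$$
Both Hessian forms at $\bar v+\bar d$ are therefore at least $cA\,\mathbb E_Q(\bar h\cdot\bar Z)^2$.

Apply Lemma 6 to the other of the two functions. For $\lambda_c\ge C\log k$ it gives $\|\bar u-\bar s\|_1\le Ck^2e^{-c\lambda_c}\le e^{-c\lambda_c/2}$. After renaming $c$, this is the stated bound. It implies $|W-(\lambda_c-R)|\le e^{-c\lambda_c}$ whenever $W\ge0$ or $\lambda_c\ge R$, which gives both claims about robustness. ∎

### A.4 Proof of Corollary 3

The core is independent of $Z$, and the law of $Z$ is a mixture of $\varepsilon$-noisy product laws. It is therefore $\varepsilon$-noisy. Program (2) splits over independent blocks, and each $j\in U$ contributes $\lambda_j$ to $R$. Write $R_K$ for the contribution of the block $K$, and put $t_j=\tanh s_j$.

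**(a)** Stationarity in (2) says that, after tilting by $e^{-s\cdot Z}$, each $Z_j$ with $j\in K$ has mean $-\mu_j$. Given $I$, its tilted mean is $-\tanh s_j$ or $\tanh(\theta_j-s_j)$. Both are at least $-t_j$, so $t_j\ge\mu_j>0$.

Given $I$, the untilted signs are independent with non-negative means. Hence $\mathbb Ee^{-s_K\cdot Z_K}\le\prod_{j\in K}\cosh s_j$, and
$$R_K\ge\sum_{j\in K}(s_j-\log\cosh s_j)=\sum_{j\in K}\log(1+t_j)\ge\sum_{j\in K}\log(1+\mu_j).$$
Thus $R\ge R_{\min}\ge ck$.

Next we show that a robust fit has $\lambda(p)\ge ck$ for large $k$. The function $\log\sigma$ is $1$-Lipschitz and $u_j\ge0$. So, under the reweighting by $\sigma(-T)$ and given $(Z_c,I)$, the mean of $Z_j$ is at least
$$\tanh\big(\theta_j\mathbf 1[j\notin I]-u_j\big)\ge m_j\mathbf 1[j\notin I]-u_j .$$
By (14), the event $j\notin I$ has reweighted probability at least $(1-q)/2$ given $Z_c=-1$. Now (5) gives $0\ge(1-q)m_j/2-2u_j$ for every $j\in[k]$. Hence $u_c>\|u\|_1\ge ck$, and (16) gives $\lambda(p)\ge ck$.

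For $k\ge k_0$, Theorem 2 therefore applies whenever the fit is robust or $\lambda(p)\ge R$, and its error is at most $e^{-ck}$. This proves (a).

**(b)** Independent editing gives a product law with means $\mu_j$ on $K$. So $R_K=\sum_{j\in K}2\operatorname{artanh}\mu_j$, which is the stated value.

For joint editing, set
$$\Pi=\prod_{j\in K}(1-m_jt_j),\qquad\alpha=\frac{(1-q)\Pi}{q+(1-q)\Pi}\le1-q .$$
Here $\alpha$ is the tilted probability that an input is unedited. Stationarity and the definition of $R$ read
$$(1-\alpha)\tanh s_j+\alpha\tanh(s_j-\theta_j)=\mu_j,\tag{17}$$
$$R_K=\sum_{j\in K}\log(1+t_j)-\log\big(q+(1-q)\Pi\big).\tag{18}$$
By (17), $0\le t_j-\mu_j\le2\alpha$. Since $t_j\ge\mu_j$, we have $\Pi\le e^{-c|K|}$ and $\alpha\le\Pi/q$. Substituting into (18) proves (b).

**(c)** Use primes for the cover $K\cup\{j\}$. For each coordinate, the solution of (17) increases with $\alpha$. If $\alpha'>\alpha$, then $t_i'\ge t_i$ on $K$, so $\Pi'\le\Pi$ and $\alpha'\le\alpha$, a contradiction. Hence $\alpha'\le\alpha$ and $t'_i\le t_i$ on $K$, and therefore $\Pi'\ge\Pi(1-m_jt_j')$. By (18),
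$$R_{K\cup\{j\}}-R_K\le\log\frac{1+t_j'}{1-\alpha m_jt_j'}\le\log\frac{1+t_j'}{1-\mu_jt_j'}.\tag{19}$$

To bound $t'_j$, first tilt the new law only by $e^{-s'_K\cdot Z_K}$. This cannot raise the probability of being unedited, so $Z_j$ then has some mean $\mu'\le\mu_j$. Tilting further by $e^{-s_j'Z_j}$ must bring the mean to $-\mu_j$. Thus
$$s_j'=\operatorname{artanh}\mu'+\operatorname{artanh}\mu_j\le2\operatorname{artanh}\mu_j,\qquad t_j'\le\frac{2\mu_j}{1+\mu_j^2}.$$
The right side of (19) is increasing in $t_j'$, and equals $2\operatorname{artanh}\mu_j$ at this upper bound. Since $j$ also leaves $U$, the total $R$ falls by at least
$$2\operatorname{artanh}m_j-2\operatorname{artanh}\mu_j\ge2qm_j\ge4\varepsilon^2 .$$

Enlarge $k_0$ so that $2e^{-ck}<4\varepsilon^2$. If the fit under $K$ is robust, (a) gives $\lambda(p)\ge R-e^{-ck}>R'+e^{-ck}$. By (a) again, the fit under $K\cup\{j\}$ is robust. ∎

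### A.5 Proof of Theorem 4

**(i)** Summing (3) over $z_j$ produces twice the hyperbolic cosine in (4). So elimination gives the marginal law of the remaining shortcuts. Each neighbour of $j$ loses one edge and gains at most one, so the maximum degree stays at most two. By induction, $Z_U$ has the Ising law obtained by eliminating $K$.

After editing, $Z_K$ is uniform and independent of the other signs. The pair terms in (3) are even in $z$. The training law thus satisfies Lemma 5(a) with $\bar v=(\lambda_c,s_U,0_K)$, which identifies the fit.

Put $x=J_{ij}z_i+J_{jl}z_l$. Subtracting from (4) its value at $(-z_i,-z_l)$ gives
$$d_iz_i+d_lz_l=\log\frac{\cosh(s_j/2+x)}{\cosh(s_j/2-x)}=2\operatorname{artanh}\big(\tanh\tfrac{s_j}2\,\tanh x\big).$$
Maximizing over $z_i,z_l$ yields
$$|d_i|+|d_l|=2\operatorname{artanh}\Big(\tanh\tfrac{|s_j|}2\,\tanh\big(|J_{ij}|+|J_{jl}|\big)\Big)\le|s_j| .$$
Covering $j$ removes $|s_j|$ from $\|u\|_1$, adds at most $|d_i|+|d_l|$, and leaves $u_c$ unchanged.

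**(ii)** Choose a vertex $j$ and three of its neighbours. Give these three edges the coupling $\operatorname{artanh}\frac23$, and set all other couplings to zero. Let $s_j=\eta>0$, and set all other saliences to zero. Take $\delta=0$ and $\lambda_c=\frac{35}{34}\eta$. Let $K$ consist of all shortcuts except these four. By Lemma 5(a), the fit under $K$ has $W=\lambda_c-\eta>0$.

Now cover $j$ as well. The covered weights vanish by symmetry and uniqueness, so we may restrict $\bar Z$ to the core and the three neighbours. Each neighbour has mean $\frac23\tanh(\eta/2)$, and the product of two distinct neighbours has mean $\frac49$.

At $\eta=0$ the minimizer is $0$, and the Hessian there is $\Sigma/4$, where $\Sigma=\mathbb E\bar Z\bar Z^\top$. This matrix has unit diagonal, entries $\frac49$ between neighbours, and zeros elsewhere, so it is positive definite. The implicit function theorem gives $\bar u=2\Sigma^{-1}\mathbb E\bar Z+O(\eta^2)$. Hence $u_c=\frac{35}{34}\eta+O(\eta^2)$, and each neighbour has weight
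$$\frac{2/3}{1+2\cdot4/9}\,\eta+O(\eta^2)=\frac6{17}\,\eta+O(\eta^2).$$
Therefore $W=\big(\frac{35}{34}-\frac{18}{17}\big)\eta+O(\eta^2)=-\frac{\eta}{34}+O(\eta^2)$, which is negative for small $\eta>0$. ∎
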